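# Averaging at both ends matches every schedule for least-squares SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest risk that single-pass SGD can reach on a given least-squares problem when its step sizes, weight decay, batch sizes and output average are all tuned to that problem. The answer is an explicit formula, tight up to constant factors in risk and sample size. For Gaussian data the constants are universal, with no condition on the spectrum, the target or the noise level. The optimum is attained by a method with one constant step size, which averages SGD over both its starting time and its stopping time. Averaging over the stopping time alone can need almost quadratically more samples, and no warmup fully replaces weight decay.

## 1. Introduction

Running stochastic gradient descent (SGD) requires a schedule. One has to choose a step size, a weight decay and a batch size for every iteration, and decide how to combine the iterates. The classical alternative is to keep the step size simple and average (Ruppert, 1988; Polyak and Juditsky, 1992). For least squares this gives minimax rates over standard classes of problems (Bach and Moulines, 2013; Dieuleveut and Bach, 2016; Jain et al., 2018). Minimax optimality does not rule out that a tailored schedule does much better on the problem at hand. Whether averaging can match tuned schedules was asked by Defazio et al. (2024), and is also studied by Sandler et al. (2023), Hägele et al. (2024) and Meterez et al. (2026).

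Even for least squares, the best schedule for a given problem has remained unknown. One line of work analyzes particular schedules: geometric decay (Ge et al., 2019), decay adapted to the spectrum (Pan et al., 2022), and tail averaging (Zou et al., 2021; Zhao et al., 2026). At bounded signal-to-noise ratio, such bounds allow problem-by-problem comparisons, between geometric and polynomial decay (Wu et al., 2022) or between one schedule and batch methods (Wu et al., 2026). A second line optimizes the step sizes or batch sizes, but assumes power laws for the spectrum and the target (Li et al., 2026; Bordelon and Mori, 2026; Wang et al., 2026; Colomban et al., 2026). We know of no result that handles all schedules and all spectra together.

We give such a result. We prove a lower bound that holds for each problem against all joint choices of step sizes, weight decay, batch sizes and averaging weights. It covers warmup, cooldown, restarts, and step sizes far above the usual stability threshold of SGD. We then match it, without logarithmic factors, by a method with one tuning parameter. The method uses a constant step size, weight decay $1/(t+1)$ during the first third of the run, and a uniform average over the last third.

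Several ingredients have a history. Neu and Rosasco (2018) showed that constant weight decay acts in expectation like stopping at a geometric random time. Our lower bound uses a version of this identity for arbitrary schedules. The weights $1/(t+1)$ are those of the Halpern (1967) iteration, and vanishing regularization for SGD was analyzed by Tarrès and Yao (2014). Closest to our method is that of Kahalé (2026), who regularizes an initial part of the run and compares the result with ridge regression. Our upper bound uses a Volterra inequality for the risk, as in Paquette et al. (2021) and Varre et al. (2021).

Section 2 defines the schedules and the method. Section 3 represents any schedule as SGD run on a random window of the data. Section 4 states and discusses the main theorem, and Section 5 proves it, with the longer calculations in the appendix.

**Notation.** We work in a separable Hilbert space. The order on self-adjoint operators is $\preccurlyeq$, and $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

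## 2. Preliminaries

Let $(x,y)$ be a covariate and a real label with finite second moments. Assume that the risk $R(w)=\mathbb E(\langle w,x\rangle-y)^2$ has a minimizer $w^*$, and write
$$\Sigma=\mathbb E[x\otimes x]\neq0,\qquad \sigma^2=R(w^*),\qquad \Delta(w)=R(w)-\sigma^2=\|w-w^*\|_\Sigma^2 .$$
Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $\phi_i$. The signal in direction $i$ is $\mu_i=s_i\langle w^*,\phi_i\rangle^2$, so $\sum_i\mu_i=\Delta(0)$. The stochastic gradient $g(w)=(\langle w,x\rangle-y)x$ has mean $\Sigma(w-w^*)$.

A **schedule with $n$ samples** consists of a number of steps $L$ and

- step sizes $\eta_1,\dots,\eta_L\in[0,3/(4s_1)]$;
- weight decays $\lambda_1,\dots,\lambda_L\in[0,1]$;
- batch sizes $b_1,\dots,b_L\ge1$ with $\sum_tb_t\le n$;
- a probability vector $(\pi_0,\dots,\pi_L)$.

These may depend arbitrarily on the distribution of $(x,y)$, but not on the sample. With $g_t$ the average of $g$ over $b_t$ fresh samples, the schedule computes
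$$w_0=0,\qquad w_t=(1-\lambda_t)\bigl(w_{t-1}-\eta_tg_t(w_{t-1})\bigr),\qquad \bar w=\sum_{t=0}^L\pi_tw_t. \tag{1}$$

The more common update $w\mapsto(1-\lambda)w-\eta'g(w)$ corresponds to $\eta'=(1-\lambda)\eta$. The bound on $\eta_t$ keeps the mean update from overshooting. For Gaussian $x$, a single-sample step is nonexpansive in mean square only if $\eta\le2/(\operatorname{tr}\Sigma+2s_1)$. All such steps are admitted, and typically much larger ones too.

The method we put against all schedules is **two-sided averaging** with step size $\gamma$. It takes $3m$ single-sample steps, with
$$\eta_t=\gamma,\qquad \lambda_t=\begin{cases}1/(t+1),&t<m,\\0,&t\ge m,\end{cases}\qquad \widehat w_{m,\gamma}=\frac1m\sum_{t=2m+1}^{3m}w_t. \tag{2}$$

## 3. Weight decay is averaging over starting times

Fix a schedule. Independently of each other and of the data, draw an index $\tau\sim\pi$ and variables $Z_t\sim\mathrm{Bernoulli}(\lambda_t)$. Set $Z_0=1$. We call $t$ a *reset* if $Z_t=1$, and let $\rho_t$ be the last reset at or before $t$. Let $w_{r,t}$ be the result of starting at zero and performing steps $r+1,\dots,t$ without weight decay.

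**Proposition 1.** *For every sample, $\bar w=\mathbb E[w_{\rho_\tau,\tau}\mid\text{data}]$. In particular,*
$$\widehat w_{m,\gamma}=\frac1{m^2}\sum_{r=0}^{m-1}\ \sum_{t=2m+1}^{3m}w_{r,t}.$$

*Proof.* We have $\rho_t=t$ with probability $\lambda_t$, and $\rho_t=\rho_{t-1}$ otherwise. A gradient step is affine and $w_{t,t}=0$, so $\mathbb E[w_{\rho_t,t}\mid\text{data}]$ satisfies recursion (1). For (2), when $r<m\le t$,
$$\mathbb P(\rho_t=r)=\frac1{r+1}\prod_{l=r+1}^{m-1}\frac l{l+1}=\frac1m.\qquad\blacksquare$$

With constant parameters, $t-\rho_t$ is a truncated geometric variable and $\mathbb Ew_{r,t}$ depends only on $t-r$. Taking expectations then gives the relation between regularization and geometric averaging found by Neu and Rosasco (2018).

We measure the random window by the sum of its step sizes. Define the clock, the age and the final age by
$$u_t=\sum_{l\le t}\eta_l,\qquad A_t=u_t-u_{\rho_t},\qquad U=A_\tau .$$
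Put $P_{r,t}(s)=\prod_{l=r+1}^t(1-\eta_ls)$. Since $1-z\ge e^{-2z}$ on $[0,3/4]$,
$$P_{r,t}(s)\ge e^{-2s(u_t-u_r)}\qquad(0\le s\le s_1). \tag{3}$$
Finally, let $I_t=\{\rho_\tau<t\le\tau\}$ be the event that step $t$ lies in the window. The gradient noise $\xi_t=g_t(w_{t-1})-\Sigma(w_{t-1}-w^*)$ is a martingale difference sequence.

**Proposition 2.** *With $h_t(s)=\eta_t\,\mathbb E[\mathbf 1_{I_t}P_{t,\tau}(s)]$,*
$$\bar w-w^*=-\mathbb E[P_{\rho_\tau,\tau}(\Sigma)]\,w^*-\sum_{t=1}^Lh_t(\Sigma)\xi_t .$$

*Proof.* Unroll
$$w_t=(1-\lambda_t)\bigl[(I-\eta_t\Sigma)w_{t-1}+\eta_t(\Sigma w^*-\xi_t)\bigr].$$
Since $\prod_{r=t}^l(1-\lambda_r)=\mathbb P(\rho_l<t)$, this gives $\bar w=\sum_th_t(\Sigma)(\Sigma w^*-\xi_t)$. Now use the telescoping identity $\sum_{t=r+1}^l\eta_tsP_{t,l}(s)=1-P_{r,l}(s)$. $\blacksquare$

## 4. Main result: One step size against all schedules

Our only assumption is that the gradient noise scales with the current risk.

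**Assumption 1.** *There are constants $0<\beta\le1\le\alpha$ such that, for all $w$,*
$$\beta R(w)\Sigma\preccurlyeq\operatorname{Cov}[g(w)]\preccurlyeq\alpha R(w)\Sigma .$$

For centered jointly Gaussian $(x,y)$, Isserlis' formula gives $\operatorname{Cov}[g]=R(w)\Sigma+\mathbb Eg\otimes\mathbb Eg$. The assumption then holds with $\beta=1$ and $\alpha=2$. With independent centered label noise, it also follows from the upper and lower fourth-moment conditions of Zou et al. (2021).

For a training time $T\ge0$, define
$$B(T)=\sum_i\mu_ie^{-Ts_i},\qquad d(T)=\sum_i\min(1,Ts_i)^2,\qquad \kappa(T)=\sum_iTs_i\min(1,Ts_i),$$
$$K(T)=\sum_is_i^2e^{-Ts_i},\qquad \Lambda(T)=\sum_i\mu_i\min(T,1/s_i)^2 .$$
For real $n>0$, set
$$\Phi_n(T)=B(T)+\frac{\sigma^2d(T)}n+\frac{K(T)\Lambda(T)}n,\qquad \Phi_n^*=\min_{T:\ \kappa(T)\le n}\Phi_n(T).$$

The first two terms are the familiar bias and variance. The third is noise that is created while the signal is being fitted and that remains in directions of small curvature. The constraint limits the training time that $n$ samples can support.

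**Theorem 3.** *Let Assumption 1 hold. There are constants $c,C>0$, depending only on $\beta$, such that the following hold for every $n\ge1$.*

*(a) Every schedule with $n$ samples satisfies $\mathbb E\Delta(\bar w)\ge c\,\Phi^*_{Cn}$.*

*(b) For every integer $m\ge36\alpha n$, some $\gamma\in[0,1/(2s_1)]$ satisfies $\mathbb E\Delta(\widehat w_{m,\gamma})\le2\Phi_n^*$.*

*Consequently, for $m\ge36\alpha Cn$,*
$$\inf_\gamma\ \mathbb E\Delta(\widehat w_{m,\gamma})\ \le\ \frac2c\ \inf_{\text{schedules with $n$ samples}}\mathbb E\Delta(\bar w).$$

Method (2) is itself a schedule. Hence $\Phi^*$ describes the risk of the best schedule on each problem, up to constants in the risk and the sample size.

### 4.1 Discussion

**Is averaging the iterates enough?** We always have $K(T)\Lambda(T)\le\Delta(0)d(T)$. At bounded signal-to-noise ratio, the third term of $\Phi_n$ is therefore absorbed by the second. In general it is not, and the start of the run matters.

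**Proposition 4.** *For every large $m$ there is a noiseless Gaussian problem on which two-sided averaging with $3m$ samples has risk $O(m^{-5}\log m)$. On the same problem, every schedule with $n\le m^2$ samples and no weight decay has*
$$\mathbb E\Delta(\bar w)\gtrsim\frac{\log^2m}{m^4n}.$$
*If in addition $\eta_t/b_t$ is nonincreasing, then*
$$\mathbb E\Delta(\bar w)\gtrsim\frac1{m^3n\log^2m}.$$

The proof is in Appendix B. To match method (2), SGD with constant or decaying steps and any averaging needs $n\gtrsim m^2/\log^3m$ samples. Even with arbitrary warmup it needs $n\gtrsim m\log m$. So weight decay can be necessary for optimality with a single pass and no label noise.

**Power laws.** Let $s_i\asymp i^{-a}$ and $\mu_i\asymp i^{-1-a\zeta}$, with $a>1$ and $\zeta>0$. For large $T$,
$$B\asymp T^{-\zeta},\quad d\asymp T^{1/a},\quad \kappa\asymp T,\quad K\asymp T^{1/a-2},\quad \Lambda\asymp T^{(2-\zeta)_+},$$
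except that $\Lambda\asymp\log T$ when $\zeta=2$. The best risk over all schedules is therefore of exact order
$$n^{-\min\{\zeta,\ a\zeta/(a\zeta+1)\}}\quad\text{for fixed }\sigma>0,\qquad\qquad n^{-\min\{\zeta,\ 3-1/a\}}\quad\text{for }\sigma=0 .$$
The first rate is the known rate of tuned SGD, so joint tuning of all four sequences cannot improve it. In the noiseless case, the exponent of plain constant-step SGD saturates at $2-1/a$ (Berthier et al., 2020; Velikanov et al., 2023). We do not claim priority for the benefit of initial regularization (see Kahalé, 2026). Theorem 3 gives the exact order and shows that no schedule passes the exponent $3-1/a$.

**When are extra samples needed?** Only against schedules with large steps. Suppose $n\ge3$ and $\eta_t\le b_t/(720\alpha\operatorname{tr}\Sigma)$ for all $t$. Since $\kappa(T)\le T\operatorname{tr}\Sigma$, Lemmas 5 and 7 below apply with $m=\lfloor n/3\rfloor$ and $N=n$. They give a constant-factor comparison at the same sample size.

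**Limitations and open questions.** The constants in part (a) are large, and we have not optimized them. The number $\gamma$ must be tuned to the problem. The theorem does not cover momentum, preconditioning, steps above $3/(4s_1)$, or schedules chosen from the data. Momentum can change the rates (Varre and Flammarion, 2022), and it would be interesting to find the analogue of $\Phi^*$ for it.

## 5. The proof of Theorem 3

Part (b) follows from the next lemma, applied at the minimizing $T$.

**Lemma 5.** *If $m\ge36\alpha\kappa(T)$ and $\gamma=T/m$, then $\gamma s_1\le1/2$ and*
$$\mathbb E\Delta(\widehat w_{m,\gamma})\le2B(T)+\frac\alpha m\bigl(6\sigma^2d(T)+20K(T)\Lambda(T)\bigr).$$

Its proof is in Appendix A.1.

For part (a), fix a schedule with $n$ samples. We will bound its risk using only the law of $U$. Write
$$F_t=\mathbb ER(w_t),\qquad V_i=s_i\operatorname{Var}\langle\bar w,\phi_i\rangle .$$
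Proposition 2, inequality (3) and Assumption 1 give
$$\mathbb E\Delta(\bar w)\ge\sum_j\mu_j\bigl(\mathbb Ee^{-2s_jU}\bigr)^2+\sum_iV_i, \tag{4}$$
$$V_i\ge\beta s_i^2\sum_t\frac{h_t(s_i)^2F_{t-1}}{b_t}. \tag{5}$$
Applying (4) to the schedule that outputs $w_t$ also gives
$$F_t\ge\sigma^2+\sum_j\mu_j\bigl(\mathbb Ee^{-2s_jA_t}\bigr)^2. \tag{6}$$

The next lemma turns any bound of the form (6) into a bound on the variance of the output. For a function $\psi\ge0$, let $\psi^-(u)$ be its infimum over $[(u-1/s_1)_+,\,u]$.

**Lemma 6.** *Suppose that monotone functions $\psi_j\ge0$ satisfy $F_t\ge\sum_j(\mathbb E\psi_j(A_t))^2$ for all $t$. Then*
$$V_i\ge\frac{\beta s_i^2}n\sum_j\Bigl(\mathbb E\int_0^U\psi_j^-(u)\,e^{-2s_i(U-u)}\,du\Bigr)^2 .$$

*Proof.* By (5), Cauchy–Schwarz and $\sum_tb_t\le n$,
$$V_i\ge\frac{\beta s_i^2}n\sum_j\Bigl(\sum_th_t(s_i)\,\mathbb E\psi_j(A_{t-1})\Bigr)^2 .$$
The age $A_{t-1}$ depends only on $Z_1,\dots,Z_{t-1}$. The variable $\mathbf 1_{I_t}P_{t,\tau}(s_i)$ depends only on $\tau$ and $Z_t,Z_{t+1},\dots$. By independence, the inner sum equals
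$$\mathbb E\sum_{t=\rho_\tau+1}^{\tau}\eta_t\,\psi_j(A_{t-1})P_{t,\tau}(s_i).$$
Within the window, the intervals $[A_{t-1},A_t]$ have lengths $\eta_t\le1/s_1$ and tile $[0,U]$. For $u$ in such an interval, $\psi_j(A_{t-1})\ge\psi_j^-(u)$. Also $P_{t,\tau}(s_i)\ge e^{-2s_i(U-u)}$ by (3). $\blacksquare$

Apply the lemma to (6), where all functions are nonincreasing and so $\psi_j^-=\psi_j$. Using
$$\int_0^Te^{-2su}\,du\ge\tfrac13\min(T,1/s), \tag{7}$$
we obtain, for any nonnegative numbers $T$, $T'$ and $(T_j)$,
$$\sum_iV_i\ge\frac{\beta\sigma^2}{9n}\,\mathbb P(U\ge T)^2\,d(T), \tag{8}$$
$$V_i\ge\frac\beta{9n}\,s_i^2e^{-4s_iT'}\sum_j\mu_j\min(T_j,1/s_j)^2\,\mathbb P(T_j\le U\le T')^2. \tag{9}$$
Since $ze^{-z}\le\min(1,z)$, we also have
$$T^2K(T)\le\kappa(T). \tag{10}$$

Let $M$ be a median of $U$. These bounds suffice when $M$ is not too large.

**Lemma 7.** *If $N\ge\max\{n,\kappa(4M)\}$, then $\mathbb E\Delta(\bar w)\ge\frac\beta{1600}\Phi_N(4M)$.*

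*Proof.* Put $T=4M$ and $E=\mathbb E\Delta(\bar w)$. By (4), $B(T)\le4E$. By (8) at time $M$ and $d(T)\le16d(M)$, we have $\sigma^2d(T)/N\le576E/\beta$.

For the third term, split the sum defining $\Lambda(T)$ according to the set
$$\mathcal J=\{j:\mathbb P(U<1/s_j)\ge1/4\}.$$
By (10), the indices in $\mathcal J$ contribute at most $\sum_{j\in\mathcal J}\mu_j$ to $K(T)\Lambda(T)/N$. By (4), this is at most $16e^4E$.

For $j\notin\mathcal J$ we have $\mathbb P(1/s_j\le U\le M)\ge1/4$. Summing (9) over $i$, with $T_j=1/s_j$ and $T'=M$, bounds the contribution of these indices by $144E/\beta$. Add the four bounds. $\blacksquare$

It remains to rule out a gain from large steps. A schedule might advance quickly while its variance grows, and then remove that variance by a cooldown, weight decay or averaging. The next lemma shows that this fails.

**Lemma 8.** *Suppose $T_0\ge1/s_1$ and $\kappa(T_0)\ge6e^6n/\beta$. Then*
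$$\mathbb E\Delta(\bar w)\ge\frac19\,\mathbb P(U\ge12T_0)^2\,\frac{\Lambda(T_0)}{T_0^2}.$$

The proof, in Appendix A.2, follows a weighted geometric mean of the variances along the eigendirections.

We can now prove part (a). Put $n_0=6e^6n/\beta$ and $N=48^2n_0$. The function $\kappa$ is continuous, increasing and unbounded, and $\kappa(aT)\le a^2\kappa(T)$ for $a\ge1$. Let $T_0$ be the smallest $T\ge1/s_1$ with $\kappa(T)\ge n_0$, and put $\ell=\Lambda(T_0)/T_0^2$.

*Case 1: $\kappa(T_0)=n_0$ and $M<12T_0$.* Then $\kappa(4M)\le N$, and Lemma 7 gives $\mathbb E\Delta(\bar w)\ge\beta\Phi_N^*/1600$.

*Case 2: $\kappa(T_0)=n_0$ and $M\ge12T_0$.* The inequality $e^{-z}\le\min(1,1/z)^2$ gives $B(T_0)\le\ell$. By (10), $K(T_0)\Lambda(T_0)/N\le\ell$. Lemma 8 and (8) then give
$$\Phi_N^*\le\Phi_N(T_0)\le2\ell+\frac{\sigma^2d(T_0)}n\le\Bigl(72+\frac{36}\beta\Bigr)\mathbb E\Delta(\bar w).$$

*Case 3: $\kappa(T_0)>n_0$.* Then $T_0=1/s_1$, so $\ell=\Delta(0)=\Phi_N(0)\ge\Phi_N^*$. If $M\ge12T_0$, Lemma 8 gives $\mathbb E\Delta(\bar w)\ge\Delta(0)/36$. Otherwise (4) gives $\mathbb E\Delta(\bar w)\ge e^{-48}\Delta(0)/4$.

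This proves (a) with $C=N/n$. The last statement of the theorem follows by applying (b) with $Cn$ in place of $n$. $\blacksquare$

## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NeurIPS, 2013.
- R. Berthier, F. Bach and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.
- B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. Preprint, 2026.
- N. Colomban, F. Bach and F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.
- A. Defazio et al. The road less scheduled. NeurIPS, 2024.
- A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. Annals of Statistics, 2016.
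- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- A. Hägele et al. Scaling laws and compute-optimal training beyond fixed training durations. NeurIPS, 2024.
- B. Halpern. Fixed points of nonexpanding maps. Bulletin of the AMS, 1967.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.
- N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.
- B. Li et al. Optimal learning-rate schedules under functional scaling laws. Preprint, 2026.
- A. Meterez, P. Nair, D. Morwani, C. Pehlevan and S. Kakade. Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702, 2026.
- G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. COLT, 2018.
- R. Pan, H. Ye and T. Zhang. Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.
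- C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large. COLT, 2021.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.
- D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell, 1988.
- M. Sandler, A. Zhmoginov, M. Vladymyrov and N. Miller. Training trajectories, mini-batch losses and the curious role of the learning rate. Preprint, 2023.
- P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths. IEEE Transactions on Information Theory, 2014.
- A. Varre and N. Flammarion. Accelerated SGD for non-strongly-convex least squares. COLT, 2022.
- A. Varre, L. Pillaud-Vivien and N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. NeurIPS, 2021.
- M. Velikanov, D. Kuznedelev and D. Yarotsky. A view of mini-batch SGD via generating functions. ICLR, 2023.
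- J. Wang et al. Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws. Preprint, 2026.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.
- J. Wu, P. Bartlett, S. Kakade, J. Lee and B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. COLT, 2026.
- Q. Zhao, X. Li and Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.
- D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

## Appendix A. Deferred proofs for Theorem 3

### A.1 The proof of Lemma 5

The case $T=0$ is immediate, so let $T>0$. Put
$$N_i=\min\Bigl(3m,\frac1{\gamma s_i}\Bigr),\qquad \epsilon=\alpha\gamma^2\sum_is_i^2N_i\le\frac{3\alpha\kappa(T)}m\le\frac1{12}.$$
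If $\gamma s_1>1/2$, the first term of $\epsilon$ would exceed $1/2$. Hence $\theta_i=1-\gamma s_i\in[1/2,1)$ for all $i$.

**A Volterra inequality.** Let $r_t=\min(1,t/m)$, so that $r_{t+1}(1-\lambda_t)=r_t$. The rescaled error $\delta_t=r_{t+1}(w_t-w^*)$ satisfies
$$\delta_0=-w^*/m,\qquad \delta_t=(I-\gamma\Sigma)\delta_{t-1}-(r_{t+1}-r_t)w^*-\gamma r_t\xi_t. \tag{11}$$
Its mean is
$$\mathbb E\delta_t=-\frac1m\sum_{u=0}^{\min(t,m-1)}(I-\gamma\Sigma)^{t-u}w^* .$$
Define $c_j=\mu_j\min(1,1/(Ts_j))^2$ and $\ell=\sum_jc_j=\Lambda(T)/T^2$. Then
$$a_t:=\|\mathbb E\delta_t\|_\Sigma^2\le\sum_jc_j\theta_j^{2(t-m)_+}\le\ell .$$

Let $f_t=\mathbb E\|\delta_t\|_\Sigma^2$. By Assumption 1, the covariance of $r_t\xi_t$ is at most $\alpha(\sigma^2+f_{t-1})\Sigma$. Unrolling (11) gives
$$f_t\le a_t+\sum_{u=0}^{t-1}k_{t-1-u}(\sigma^2+f_u),\qquad k_l=\alpha\gamma^2\sum_is_i^2\theta_i^{2l}.$$
The kernel $k_l$ is nonincreasing and $\sum_{l<3m}k_l\le\epsilon$. Define $G_t$ by
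$$G_t=a_t+\sum_{u=0}^{t-1}k_{t-1-u}G_u. \tag{12}$$
By induction, $G_t\le2\ell$ and $f_t\le\sigma^2+G_t$ for all $t\le3m$.

**Decay after time $m$.** Put
$$X_l=\sum_jc_j\theta_j^l,\qquad Y_l=\ell m\alpha\gamma^2\sum_js_j^2\theta_j^l,\qquad D_j=2c_j+20\ell m\alpha\gamma^2s_j^2 .$$
We show by induction that
$$G_{m+l}\le2X_l+20Y_l=\sum_jD_j\theta_j^l\qquad(0\le l\le2m). \tag{13}$$

In (12) with $t=m+l$, we have $a_t\le X_l$. The terms with $u<m$ contribute at most $2\ell mk_l\le2Y_l$. By the induction hypothesis, the remaining terms contribute at most
$$\alpha\gamma^2\sum_{i,j}s_i^2D_jS_{ij},\qquad S_{ij}=\sum_{u=0}^{l-1}\theta_i^{2(l-1-u)}\theta_j^u. \tag{14}$$

If $s_j\le s_i$, each summand of $S_{ij}$ is at most $\theta_j^{l-1}\theta_i^{l-1-u}$. Hence $S_{ij}\le2\theta_j^lN_i$.

If $s_j>s_i$, write the summand as $\theta_i^{l-1}\cdot\theta_i^{l-1-u}\cdot(\theta_j/\theta_i)^u$. Bounding one or both of the last two factors by one gives
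$$S_{ij}\le\theta_i^{l-1}\min\Bigl(l,\frac1{\gamma s_i},\frac1{\gamma(s_j-s_i)}\Bigr)\le4\theta_i^l\min(m,N_j).$$
The last step uses $\max(s_i,s_j-s_i)\ge s_j/2$.

Since $\sum_jD_j\min(m,N_j)\le\ell m(2+20\epsilon)$, expression (14) is at most
$$2\epsilon(2X_l+20Y_l)+(8+80\epsilon)Y_l .$$
Altogether $G_{m+l}\le(1+4\epsilon)X_l+(10+120\epsilon)Y_l$. As $\epsilon\le1/12$, this proves (13).

**The final average.** We have $\widehat w_{m,\gamma}-w^*=\frac1m\sum_{l=2m+1}^{3m}\delta_l$. The coefficient of $-r_t\xi_t$ in this average is $H_t(\Sigma)$, where
$$H_t(s)=\frac\gamma m\sum_{l=2m+1}^{3m}\mathbf 1_{\{l\ge t\}}(1-\gamma s)^{l-t}.$$
Consequently
$$\mathbb E\Delta(\widehat w_{m,\gamma})\le\frac1m\sum_{l=2m+1}^{3m}a_l+\alpha\sum_{t=1}^{3m}(2\sigma^2+G_{t-1})\sum_is_i^2H_t(s_i)^2 .$$

Because $sH_t(s)\le\min(1,Ts)/m$, the terms containing $\sigma^2$ sum to at most $6\alpha\sigma^2d(T)/m$. For the other terms, apply Jensen's inequality to the average defining $H_t$. By (12) and (13), they sum to at most
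$$\frac1m\sum_{l=2m+1}^{3m}G_l\le2X_m+20Y_m\le2B(T)+\frac{20\alpha K(T)\Lambda(T)}m.\qquad\blacksquare$$

### A.2 The proof of Lemma 8

Write $d=d(T_0)$, $\kappa=\kappa(T_0)$ and $\ell=\Lambda(T_0)/T_0^2$. Note that $\kappa\ge d$. We may assume $\ell>0$. Put $o_i=\min(1,T_0s_i)^2$ and $\omega_i=o_i/d$. Then
$$\sum_i\omega_i=1,\qquad \sum_i\omega_is_i\le\sum_i\frac{\omega_is_i}{\sqrt{o_i}}=\frac\kappa{dT_0}. \tag{15}$$

Let $v_i(t)=s_i\operatorname{Var}\langle w_t,\phi_i\rangle$ and $v(t)=\sum_iv_i(t)$. When all $v_i(t)$ are positive, define
$$\Psi_t=\sum_i\omega_i\log\frac{v_i(t)}{\omega_i}.$$
By Jensen's inequality, $e^{\Psi_t}\le v(t)\le F_t$.

**Growth of $\Psi$.** Suppose $\Psi_{t-1}$ is finite and $\lambda_t<1$. By (1) and Assumption 1,
$$\begin{aligned}v_i(t)&\ge(1-\lambda_t)^2\Bigl[(1-\eta_ts_i)^2v_i(t-1)+\frac{\beta\eta_t^2s_i^2}{b_t}\,v(t-1)\Bigr]\\&\ge(1-\lambda_t)^2e^{-4\eta_ts_i}\,v_i(t-1)\Bigl(1+\frac{y_i^2}{z_i}\Bigr),\end{aligned}$$
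where
$$y_i=\frac{\eta_ts_i}{\sqrt{o_i}}=\eta_t\max(s_i,1/T_0)\le1,\qquad z_i=\frac{b_t\,v_i(t-1)}{\beta o_i\,v(t-1)} .$$

For $y\in[0,1]$ and $z>0$,
$$\log(1+y^2/z)\ge6y-6e^6z .$$
Indeed, if $z\ge e^{-6}y$, the right side is nonpositive. Otherwise the left side is at least $\log(1+e^6y)$, which is at least $6y$ by concavity.

Using (15) and $\sum_i\omega_iz_i=b_t/(\beta d)$, we get
$$\Psi_t-\Psi_{t-1}\ge2\log(1-\lambda_t)+\frac{2\eta_t\kappa}{dT_0}-\frac{6e^6b_t}{\beta d}.$$
By hypothesis, the terms $6e^6b_t/(\beta d)$ sum to at most $\kappa/d$ over the entire run. Thus, whenever $r\le t$, $\Psi_r$ is finite and $q=\prod_{l=r+1}^t(1-\lambda_l)>0$,
$$\Psi_t\ge\Psi_r+2\log q+\frac\kappa d\Bigl(\frac{2(u_t-u_r)}{T_0}-1\Bigr). \tag{16}$$

**A large age forces a large risk.** Fix $t$ and an integer $k\ge10$ such that
$$p_k:=\mathbb P\bigl(kT_0\le A_t<(k+1)T_0\bigr)>0 .$$
Then $u_t\ge kT_0$. Every step is shorter than $T_0$, so some deterministic $r\le t$ satisfies
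$$(k-2)T_0\le u_t-u_r\le(k-1)T_0 .$$
On the event defining $p_k$, there is no reset in $(r,t]$ and $T_0\le A_r\le3T_0$. These two events are independent. Hence $p_k\le qp$, where $p=\mathbb P(T_0\le A_r\le3T_0)$.

Apply (9) to the schedule that outputs $w_r$, with all $T_j=T_0$ and $T'=3T_0$. Since $T_0^2s_i^2\ge o_i$,
$$v_i(r)\ge\frac{\beta p^2\ell}{9n}\,o_ie^{-12T_0s_i}.$$
By (15), $\Psi_r$ is finite and
$$\Psi_r\ge\log\frac{\beta p^2\ell d}{9n}-\frac{12\kappa}d .$$
Combining this with (16) yields
$$F_t\ge\frac{\beta\ell d}{9n}\,p_k^2\,e^{(2k-17)\kappa/d}\ge\frac{4\ell n}{\beta d}\,p_k^2\,e^{2(k-10)} .$$
The second inequality uses $\kappa\ge d$ and $e^{2\kappa/d}\ge(\kappa/d)^2\ge36n^2/(\beta d)^2$.

Solve for $p_k$ and sum over $k\ge10$. Since $\frac12\sum_{j\ge0}e^{-j}<1$, we obtain
$$F_t\ge\frac{\ell n}{\beta d}\,\mathbb P(A_t\ge10T_0)^2\qquad\text{for every }t .$$

**Passing to the output.** Apply Lemma 6 with the single function
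$$\psi(a)=\sqrt{\ell n/(\beta d)}\;\mathbf 1_{\{a\ge10T_0\}} .$$
On the event $U\ge12T_0$, the function $\psi^-$ equals $\sqrt{\ell n/(\beta d)}$ throughout $[U-T_0,U]$, because $T_0\ge1/s_1$. By (7),
$$V_i\ge\frac{\ell\,o_i}{9d}\,\mathbb P(U\ge12T_0)^2 .$$
Sum over $i$ and use (4). $\blacksquare$

## Appendix B. The proof of Proposition 4

Let $J=\lfloor\log_2(m/\log^2m)\rfloor$ and $D=m^4$. Take centered Gaussian covariates, $\sigma=0$, and
$$s_j=2^{-j},\qquad \mu_j=4^{-j}\qquad(1\le j\le J).$$
Add $D$ eigenvalues equal to $1/D$ that carry no signal. Then $\operatorname{tr}\Sigma\le2$, and Assumption 1 holds with $\alpha=2$ and $\beta=1$.

**Upper bound.** Take $T=m/144$. Then $\kappa(T)\le m/72$, so Lemma 5 applies. We have
$$B(T)\le e^{-Ts_J},\qquad K(T)\le e^{-Ts_J}+1/D,\qquad \Lambda(T)\le J .$$
Since $Ts_J\ge(\log^2m)/144$, the risk is $O(m^{-5}\log m)$.

**Lower bounds.** Without weight decay, $A_t=u_t$. The choice $T_0=12e^6n$ satisfies the hypotheses of Lemma 8, and $12T_0\le D$ for large $m$. So one of the events
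$$\{U<2^J\},\qquad \{U\ge12T_0\},\qquad \{2^J\le U\le D\}$$
has probability at least $1/3$.

In the first case, (4) gives risk $\gtrsim\mu_J\ge m^{-2}$. In the second, Lemma 8 and $\Lambda(T_0)\ge1$ give risk $\gtrsim n^{-2}\ge1/(m^2n)$. Either bound implies both claims.

In the third case, let $\mathcal S=\{t:u_{t-1}<2^J\}$. For $t\in\mathcal S$, inequality (3) gives $h_t(1/D)\ge e^{-2}\eta_t/3$. In (6), keep only the smallest $j\ge1$ with $2^j\ge u_{t-1}$. This gives
$$F_{t-1}\ge\frac{e^{-4}}{4(1+u_{t-1})^2}.$$
Summing (5) over the $D$ small eigenvalues,
$$\mathbb E\Delta(\bar w)\gtrsim\frac1D\sum_{t\in\mathcal S}\frac{\eta_t^2}{b_t(1+u_{t-1})^2}. \tag{17}$$

The clock reaches $2^J$. By Cauchy–Schwarz, the sum in (17) is therefore at least
$$\frac1n\Bigl(\sum_{t\in\mathcal S}\frac{\eta_t}{1+u_{t-1}}\Bigr)^2\ge\frac{\log^2(1+2^J)}n .$$
This proves the first claim.

Now suppose that $\eta_t/b_t$ is nonincreasing. Let $t_1$ be the first step with $u_{t_1}\ge1$, and put $\nu=\eta_{t_1}/b_{t_1}$. The steps $t\le t_1$ contribute at least $\nu/4$ to the sum in (17). Moreover,
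$$2^J-1\le\sum_{t\ge t_1}\eta_t\le\nu n .$$
Hence the risk is $\gtrsim2^J/(Dn)$, which proves the second claim. $\blacksquare$
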